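# ON THE LIMITS OF LIFTING FOR THE MULTIPLE INTEGER KNAPSACK POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Agra and Constantino generate cuts for an integer knapsack set with $m$ constraints by fixing all but two variables at zero and lifting the facets of the resulting polygon. We bound how far this method can be improved. We allow restrictions to any $k$ variables, the others still being fixed at zero, and add every valid lifting of every facet to the linear relaxation. Let $\gamma(m,k)$ be the worst ratio between the resulting bound and the integer optimum, over instances with non-negative data, feasible unit vectors and any number of variables. For fixed $k\ge2$ we prove that $\gamma(m,k)=m/k+O_k(1)$. Our main result is that increasing $k$ does not close the gap: for every $k$ we have $\gamma(2,k)\ge 434/433$ and $\gamma(m,k)\ge c_0(\log m)^{1/5}$, where $c_0>0$ is an absolute constant.

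**AMS Subject Classification:** 90C10, 90C57

**Key Words:** knapsack sets, lifting, valid inequalities, integrality gap

## 1. Introduction

The integer knapsack problem with a fixed number $m$ of constraints is NP-hard, but it has a polynomial time approximation scheme [4]. We may therefore hope that its convex hull is well approximated by inequalities that originate in small subproblems. Agra and Constantino [1] described the convex hull when there are two variables, and used its facets as seeds to be lifted to the other variables. Their superadditive lifting functions, developed from the single constraint case [2], depend on one constraint at a time. In their tests the cuts were much less effective for $m=10$ than for $m=2$, and they proposed to study lifting with all the constraints together. A second natural improvement is to take seeds with more than two variables.

Both improvements have an established theory. Zemel [13] studied the simultaneous lifting of facets. Gu, Nemhauser and Savelsbergh [9] developed superadditive lifting, and Zeng and Richard [14] constructed multidimensional superadditive lifting functions. Worst-case bounds are known for related families, such as sparse cuts [5] and bounded pitch inequalities [7]. The closest results that we know are those of Bodur, Del Pia, Dey, Molinaro and Pokutta [3]. When the unit vectors are feasible, they show that the linear relaxation has gap at most $m+1$ and that all the cuts from aggregated constraints improve it by a factor of at most two. Their lower bound on the remaining gap does not apply to lifted inequalities that use all the constraints.

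We consider the relaxation given by *all* valid liftings of *all* facets of restrictions to at most $k$ variables, the other variables being fixed at zero. A lower bound on its gap then holds for any choice of seeds, lifting order and lifting function. If $m$ may grow with $k$, large gaps are easily obtained from the stable sets of the graphs of large girth of Erdős [6]. We show that large gaps persist when $m$ is fixed first and $k$ is then taken as large as we wish. The number of variables in our examples grows with $k$.

In Section 2 we define the gap $\gamma(m,k)$. In Section 3 we prove that it is $m/k+O_k(1)$ for fixed $k\ge 2$. In particular, the proposal of [1] gains asymptotically a factor of exactly two, in the worst case, over superadditive lifting on one constraint. In Section 4 we give sets with two constraints whose gap is at least $434/433$, whatever the value of $k$. In Section 5 we construct sets whose gap is of order at least $(\log m)^{1/5}$, again for every $k$.

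## 2. Lifted Inequalities and Their Gap

In this section we fix the notation and collect some elementary facts. Let
$$P=\Big\{y\in\mathbb R_+^n:\sum_{j=1}^n a^i_jy_j\le D^i,\ i=1,\dots,m\Big\},\qquad Y=P\cap\mathbb N_0^n .$$
We always assume that the data are non-negative and rational, that $P$ is bounded, and that every unit vector $e_j$ belongs to $Y$. For $S\subseteq\{1,\dots,n\}$ we write $y(S)=\sum_{j\in S}y_j$. We denote by $Y_S$ the set of points of $Y$ that vanish outside $S$, and by $Q_S\subseteq\mathbb R^S$ its convex hull. Each facet of $Q_S$, other than non-negativity, is defined by an inequality $\beta y\le1$ with $\beta\ge0$.

**Definition 1.** An inequality $\alpha y\le1$, with $\alpha\ge0$, is *$k$-lifted* if it is valid for $Y$ and its restriction to some set $S$, $1\le|S|\le k$, defines a facet of $Q_S$. This restriction is its *seed*. Let $P_k$ be the set of points of $P$ that satisfy all $k$-lifted inequalities. We define
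$$\gamma(m,k)=\sup\frac{\max\{\pi y:y\in P_k\}}{\max\{\pi y:y\in Y\}},$$
where the supremum is over all $n$, all systems with at most $m$ constraints, and all $\pi\ge0$, $\pi\ne0$.

The condition $\alpha\ge 0$ loses nothing, since a negative coefficient of a valid inequality can be raised to zero. A point of $Y$ is *tight* for an inequality if it satisfies it with equality.

**Lemma 2.** *If $\alpha y\le1$ is $k$-lifted, there is a set $S$, $1\le|S|\le k$, such that $\alpha_j>0$ for all $j\in S$ and the tight points of $Y_S$ span $\mathbb R^S$.*

*Proof.* The hyperplane of the seed misses the origin, so its tight points span the space of its variables. Setting to zero the coordinates with $\alpha_j=0$ keeps these points feasible and tight. The resulting points span the space of the remaining variables. □

The next lemma is the usual rounding argument (see [3, Proposition 6]).

**Lemma 3.** *If $\pi\ge0$ and $\pi y\le1$ on $Y$, then $\pi x\le1+m\max_j\pi_j$ on $P$.*

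*Proof.* An extreme point of $P$ has at most $m$ non-zero coordinates. Rounding them down gives a point of $Y$. □

**Remark 4.** Our lower bounds on $\gamma$ also hold with positive integer coefficients, as assumed in [1]. Scale the data to integers and replace each constraint by $\sum_j(Ra^i_j+1)y_j\le RD^i+R-1$. For a large integer $R$ this keeps $Y$ unchanged and removes no point of $P$.

## 3. Seeds of Fixed Size

In this section we determine $\gamma(m,k)$ up to an additive term that depends only on $k$. We first consider superadditive lifting on one constraint, as in [1]. Given a seed $\beta y\le1$ on $S$ and a constraint $i$, let
$$\phi^i(z)=\min\{1-\beta y:\ y\in Y_S,\ a^iy\le D^i-z\}.$$
A *single constraint lifting* gives each $j\notin S$ the coefficient $\psi(a^i_j)$, where $\psi\le\phi^i$ is superadditive on $[0,D^i]$.

**Proposition 5.** *For all $m$ and $k$, if only single constraint liftings are used in Definition 1, the supremum is at least $m$.*

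*Proof.* Take $m$ groups of $M$ variables. Constraint $i$ has coefficient $M$ on group $i$, coefficient $1$ elsewhere, and right-hand side $M$. Then $Y$ consists of the origin and the unit vectors, so every seed is $y(S)\le1$. We have $M\psi(1)\le\psi(M)\le1$. Hence, for $y\ge0$, the left-hand side of a single constraint lifting is at most $y(S)+a^iy/M$. The point with all coordinates equal to $1/(M+m-1+k)$ satisfies these inequalities and belongs to $P$. The sum of its coordinates tends to $m$ as $M\to\infty$. □

When arbitrary liftings are allowed, the variables with large profit can be controlled.

**Lemma 6.** *For each $k\ge2$ there is a constant $C_k$ with the following property. If $U$ is a set of variables and $y(U)\le k-1$ on $Y$, then $x(U)\le C_k$ on $P_k$.*

*Proof.* Call $S\subseteq U$ a *rank set* if $1\le|S|\le k$ and $y(S)\le r$ defines a facet of $Q_S$, where $r=\max_{y\in Y}y(S)$. Let $B(S)$ be the set of $j\in U\setminus S$ such that $y_j=0$ for all $y\in Y$ with $y(S)=r$. For a rank set $S$, the inequality
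$$y(S)+\frac{1}{k-1}\,y(B(S))\le r$$
is valid and, after division by $r$, it is $k$-lifted. Thus each $x\in P_k$ satisfies $x(B(S))\le k^2$. The seeds with one variable give $x_j\le k$ for $j\in U$.

We claim that, for some $R$ depending only on $k$, every $R$-subset of $U$ contains a rank set $S$ and an element of $B(S)$. For $\ell\le k-1$, colour each subset $j_1<\dots<j_\ell$ of $U$ with the set of positive integer vectors $(w_1,\dots,w_\ell)$ such that $\sum_iw_ie_{j_i}\in Y$. The number of colours is bounded in terms of $k$. By Ramsey's theorem, for $R$ large enough every $R$-subset contains a set $H$ of $k+1$ elements within which the colour depends only on $\ell$.

Choose a point of $Y_H$ with the largest coordinate sum $r$, and let $w_1,\dots,w_\ell$ be its non-zero entries, in order. Then $\ell\le r\le k-1$. Take $S=\{s_1<\dots<s_{\ell+1}\}\subset H$. Placing $w_1,\dots,w_\ell$ on $S\setminus\{s_i\}$ gives a point $y^i\in Y_S$ with sum $r$, and $y^{i+1}-y^i=w_i(e_{s_i}-e_{s_{i+1}})$. These points span $\mathbb R^S$, so $S$ is a rank set. By the choice of $r$, the non-empty set $H\setminus S$ is contained in $B(S)$. This proves the claim.

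Let $x\in P_k$ with $X=x(U)>0$, and draw $R$ elements of $U$ independently with probabilities $x_j/X$. By the claim, either two draws coincide, or some draws form a rank set $S$ and another draw belongs to $B(S)$. The first event has probability at most $R^2k/X$, and the second at most $2^RRk^2/X$. Therefore $X\le R^2k+2^RRk^2$. □

**Theorem 7.** *For all $m\ge1$ and $k\ge2$,*
$$\frac mk\le\gamma(m,k)\le\frac mk+1+C_k .$$
*Moreover, $m/2\le\gamma(m,2)\le(m+3)/2$.*

*Proof.* Scale $\pi$ so that its maximum on $Y$ is $1$. Let $U=\{j:\pi_j>1/k\}$ and $\pi'_j=\min\{\pi_j,1/k\}$. Then $\pi_j\le1$ for all $j$, and $y(U)\le k-1$ on $Y$. For $x\in P_k$, Lemma 3 gives
$$\pi x\le\pi'x+(1-1/k)\,x(U)\le1+m/k+(1-1/k)\,x(U).$$
Lemma 6 yields the general upper bound. If $k=2$ and $U\neq\emptyset$, then $y(U)\le1$ is itself $1$-lifted, which yields $(m+3)/2$.

For the lower bound we may assume $m\ge k$. Take $n=m$, an integer $M>k$, and the constraints
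$$My_i+\sum_{j\ne i}y_j\le M+k-1,\qquad i=1,\dots,m.$$
Then $Y$ consists of the binary vectors with at most $k$ ones. For $|S|\le k$ the set $Q_S$ is a cube, so the only seeds are $y_i\le1$. Since $e_i+e_j\in Y$ for $j\ne i$, all their lifting coefficients are zero. Thus $P_k$ contains the point with all coordinates equal to $(M+k-1)/(M+m-1)$. Take $\pi=(1,\dots,1)$ and let $M\to\infty$. □

The lower bound $m/k$ says nothing once $k\ge m$. The next two sections give bounds that do not decrease with $k$.

## 4. Knapsack Sets with Two Constraints

In this section we construct a valid inequality that cannot be approximated by $k$-lifted ones. Two knapsack constraints are used to impose an equation, as in hardness proofs for the two-dimensional knapsack problem (see [10]). The variables are indexed by residues, as in the group polyhedra of Gomory [8].

Fix $k$ and a prime $p>\max\{9^k,10^4\}$. For $y=(u,v,y_1,\dots,y_{p-1})$ define
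$$w(y)=3u+2v+4\sum_{j=1}^{p-1}y_j,\qquad \pi(y)=11u+7v+\sum_{j=1}^{p-1}\Big(13+\frac jp\Big)y_j .$$
Let $P$ and $Y$ be given by
$$w(y)+\frac{\pi(y)}{62}\le19,\qquad w(y)-\frac{\pi(y)}{62}\le17. \tag{1}$$
All the coefficients are positive. Let $y^*=(5,1,0,\dots,0)$, so that $w(y^*)=17$ and $\pi(y^*)=62$.

**Lemma 8.** *A non-negative integer point belongs to $Y$ if and only if $w(y)\le17$, or $w(y)=18$ and $\pi(y)=62$. In the first case $\pi(y)\le61$, unless $y=y^*$.*

*Proof.* Suppose $w(y)\le17$ and put $v'=v+2\sum_jy_j$. Then $3u+2v'\le17$ and $\pi(y)\le11u+7v'$. For $u=0,\dots,5$ the largest values of $11u+7v'$ are $56,60,57,61,58,62$. The only point with $u=5$ other than $y^*$ has $\pi(y)=55$. This proves the second statement. The first follows because (1) is equivalent to $|\pi(y)/62-1|\le18-w(y)$. □

Thus the maximum of $\pi$ on $Y$ is $62$. Besides $y^*$, it is attained by the following points, which have $w=18$. The indices need not be distinct.

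(i) $2e_u+e_j+e_{j'}+e_{j''}$, where $j+j'+j''=p$;

(ii) $3e_v+e_j+e_{j'}+e_{j''}$, where $j+j'+j''=2p$;

(iii) $5e_v+e_j+e_{p-j}$.

Consider the ordered triples in $\{1,\dots,p-1\}$ whose sum is divisible by $p$. Each coordinate is uniformly distributed over them, and the map $j\mapsto p-j$ exchanges the sums $p$ and $2p$. Write $\bar e=\frac1{p-1}\sum_{j=1}^{p-1}e_j$. The average of the points (i) and (ii), and the average of the points (iii), are then
$$x^1=e_u+\tfrac32e_v+3\bar e,\qquad x^2=5e_v+2\bar e .$$
Put $x^3=y^*$ and $x=(54x^1+32x^2+14x^3)/100$. We have $\pi(x)=62$ and $w(x)=17.86$.

**Lemma 9.** *Let $\beta y\le62$ be valid for $Y$, with $\beta\ge0$ and $\beta x\ge62-1/7$. Then each of its tight points satisfies $\pi(y)=62$.*

*Proof.* Let $d=\beta-\pi$ and $\bar d=d\bar e$. By validity, $dy\le0$ at $y^*$ and at the points (i)–(iii). So the numbers $\sigma_i=-dx^i$, that is,
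$$\sigma_1=-d_u-\tfrac32d_v-3\bar d,\qquad\sigma_2=-5d_v-2\bar d,\qquad\sigma_3=-5d_u-d_v,$$
are non-negative. The hypothesis says that $\tau=54\sigma_1+32\sigma_2+14\sigma_3\le100/7$. By substitution,
$$\begin{aligned}
62d_u&=-2\sigma_1+3\sigma_2-12\sigma_3\le\tau/4,\\
62d_v&=10\sigma_1-15\sigma_2-2\sigma_3\le\tau/4,\\
-62(2\bar d+2d_u)&=54\sigma_1-19\sigma_2+14\sigma_3\le\tau,\\
-62(2\bar d+3d_v)&=20\sigma_1+32\sigma_2-4\sigma_3\le\tau .
\end{aligned}$$
As $\tau/62<0.231$, we obtain $d_u<3/17$ and $d_v<2/17$.

Since $4e_j\in Y$, we have $-14\le d_j\le5/2$ for $j=1,\dots,p-1$. Fix $j$ and average $dy\le0$ over the $p-2$ triples $(j,j',j'')$ in (i) and (ii). Each of $j'$ and $j''$ runs over all the indices except $p-j$, and the mean of $d$ over these indices is at least $\bar d-16.5/(p-2)$. Hence
$$d_j\le-2\bar d-\min\{2d_u,3d_v\}+\frac{33}{p-2}\le\frac\tau{62}+\frac{33}{p-2}<0.235<\frac4{17}.$$
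Therefore $dy<1$ for every $y\in Y$ with $w(y)\le17$. By Lemma 8, such a point has $\beta y<62$ unless it is $y^*$. All the other points of $Y$, and $y^*$, satisfy $\pi(y)=62$. □

**Theorem 10.** *For every $k\ge1$, $\gamma(2,k)\ge434/433$.*

*Proof.* Let $\beta y\le62$ be a multiple of a $k$-lifted inequality, and take $S$ as in Lemma 2. Suppose $\beta x\ge62-1/7$. Form a non-singular $|S|\times|S|$ matrix whose rows are tight points of $Y_S$. Each row has sum at most $9$, because $w\le18$. So the determinant has absolute value at most $9^k<p$, and the matrix is non-singular modulo $p$.

By Lemma 9 each row satisfies $\pi(y)=62$, which implies $\sum_jj\,y_j\equiv0\pmod p$. If $S$ contained one of the variables $y_j$, this would be a non-trivial relation among the columns modulo $p$. Thus $S\subseteq\{u,v\}$. But $(5,1)$ is the only non-negative integer solution of $11u+7v=62$, so the tight points cannot span $\mathbb R^S$. This is a contradiction.

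It follows that $\beta x<433/7$, so $\frac{434}{433}x$ satisfies all $k$-lifted inequalities. It also satisfies (1), whose left-hand sides at $x$ are $18.86$ and $16.86$. Its objective value is $\frac{434}{433}\cdot62$. □

**Remark 11.** The second constraint is essential. A routine rounding argument, which we include only for comparison, shows that there is no such example with one constraint.

Let $\max_Y\pi=1$ and $0<\varepsilon<1$. Group the items with $\pi_j\ge\varepsilon$ by profit, within factors $1+\varepsilon$. Call the other items *cheap*. Let $a_0$ be their least weight and $\rho$ their largest ratio $\pi_j/a_j$. Group the cheap items of weight below $a_0/\varepsilon$ by weight, within factors $1+\varepsilon$. Let $S$ consist of a lightest item of each group, so that $|S|$ is bounded in terms of $\varepsilon$.

For a grouped item $j$, let $z^j$ be the unit vector of the item of $S$ in its group. Otherwise let $z^j$ consist of $\lfloor a_j/a_0\rfloor$ copies of the lightest cheap item. Define $\pi'$ on $S$ as $\rho a_j$ for cheap items and $\pi_j$ for the others. Then $az^j\le a_j$ and $\pi'z^j\ge(1-\varepsilon)\pi_j$. Also $\pi'y\le1+\varepsilon$ on $Y_S$, as we see by replacing the cheap items of $y$ with copies of a cheap item of ratio $\rho$. Every facet $\beta y\le1$ of $Q_S$ lifts with coefficients $\beta z^j$. So for $k\ge|S|$ and $x\in P_k$ we have $\sum_jx_jz^j\in Q_S$, and hence $\pi x\le(1+\varepsilon)/(1-\varepsilon)$.

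## 5. Large Gaps for Seeds of Any Size

In this section we show that any prescribed gap is reached with a number of constraints that does not depend on $k$. Fix an integer $g\ge18$ and put
$$q=g+3,\qquad h=64gq^2,\qquad t=gh,\qquad L=2t\cdot4^g .$$
Notice that $gt^2\le L$. Now fix $k$ and let $p$ be a sufficiently large prime. Until Lemma 17, the constants in $O(\cdot)$ may depend on $g$ and $k$, but not on $p$.

We will construct a family of feasible sets, each of size at most $2t$, with two properties. First, any $t$ items from different classes can be completed by $t$ further items, in ways that cover the items of the other classes almost evenly. Second, every seed has a tight set of size at most $t+4h$. The $t$ largest coefficients of this set leave a slack of at most $4/g$, and the first property then forces the average lifting coefficient to be small. The construction combines random sparsification, in the spirit of [6], with the interpolation idea of Shamir's secret sharing [12]. Interpolation makes feasibility a matter of linear equations, and this keeps the number of constraints independent of $k$.

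We call $1,\dots,L$ the *classes*. We use the following form of the Lovász local lemma (see [11]). Suppose that each of finitely many events has probability at most $1/8$, and is mutually independent of all the others except for some whose probabilities sum to at most $1/4$. Then with positive probability none of them occurs.

**Lemma 12.** *For each set $T$ of $t$ classes we can choose a partition $\mathcal A(T)$ of the other classes into sets of size $t$, so that*
$$|(T\cup A)\cap(T'\cup A')|\le t+4h$$
*for any two distinct pairs $(T,A)$ and $(T',A')$ with $A\in\mathcal A(T)$ and $A'\in\mathcal A(T')$.*

*Proof.* Choose the partitions independently and uniformly. The condition holds when $T=T'$. For $T\ne T'$, let $E_{T,T'}$ be the event that it fails for some $A$ and $A'$. If $T'$ is uniform and $A'$ is a uniform part of its partition, then $T'\cup A'$ is a uniform $2t$-set. It meets a given $2t$-set in at least $t+4h$ classes with probability at most $4^t(2t/L)^{t+4h}$. Using $\binom Lt\le(eL/t)^t$, we get for each $T$
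$$\sum_{T'\ne T}\Pr(E_{T,T'})\le\Big(\frac Lt\Big)^2\binom Lt4^t\Big(\frac{2t}L\Big)^{t+4h}\le4\cdot16^g\Big(\frac{8e}{256}\Big)^t<\frac18 .$$
The event $E_{T,T'}$ is mutually independent of those involving neither $T$ nor $T'$, so the local lemma applies. □

The pairs $B=(T,A)$ with $A\in\mathcal A(T)$ are called *blocks*. Let $F$ be the field with $p$ elements and $N=p^h$. We regard the classes and $0,-1,\dots,-g$ as distinct elements of $F$. A *point* is a pair $(c,z)$, where $c$ is a class and $z\in F^h$. A *curve* is a polynomial map $f:F\to F^h$ of degree less than $q$, identified with its $L$ points $(c,f(c))$. There are $N^q$ curves, and two distinct curves share fewer than $q$ points.

Assign distinct vectors $z_B\in F^h$ to the blocks. A curve is *admissible*, with block $B=(T,A)$, if $f(0)=z_B$. Its *message* is $(f(-1),\dots,f(-g))\in F^t$. We index the $t$ coordinates of the message by the classes of $T$, in increasing order, and denote them by $\ell_f(c)$, $c\in T$.

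Next we select the points that will correspond to variables. We call them *items*.

**Lemma 13.** *For large $p$ there are a set of items and a number $\mu>0$ with the following properties.*

*(a) Fix a block $(T,A)$, a message, and a point with class in $A$. Among the admissible curves with this block and message that pass through this point, the number whose other $t-1$ points over $A$ are all items lies between $2\mu/3$ and $4\mu/3$.*

*(b) If $G$ is a set of at most $k$ curves, then the curves having at least $q$ points in $\bigcup G$ contain altogether at most $2tq|G|$ items.*

*Proof.* Select each point independently with probability $\delta=N^{-1/(2t)}$.

In (a), the values of $f$ are prescribed at $g+2=q-1$ arguments. There are $N$ such curves, and no two agree at any other argument. The number in (a) is therefore binomial with mean $\mu=N\delta^{t-1}\ge\sqrt N$. By Chernoff's bound it is out of range with probability at most $2e^{-\mu/27}$. The number of conditions is polynomial in $p$, so (a) holds with probability tending to one.

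In (b), there are at most $N^{q\nu}$ sets $G$ of size $\nu$. Since $q$ points determine a curve, the curves in question contain at most $L(kL)^q=O(1)$ points. The probability that more than $2tq\nu$ of these are selected is $O(\delta^{2tq\nu+1})=O(\delta N^{-q\nu})$. So (b) fails with probability $O(\delta)$, which tends to zero. □

Fix such a set of items, and let $V_c$ be the set of items of class $c$. By (a), no $V_c$ is empty. A curve is *heavy* if it contains at least $4h$ items. A sequence of curves is *loose* if each curve has at most $h$ points on the union of the preceding ones.

**Lemma 14.** *Every set of $s\le k$ heavy curves contains a loose sequence of length at least $s/2$.*

*Proof.* Take a counterexample with $s$ minimum, and let $G_0$ be a longest loose sequence in it. Its length $\nu$ satisfies $1\le\nu<s/2$. Each of the other $s-\nu$ curves has more than $h$ points in $\bigcup G_0$. Form $G$ by keeping each curve of $G_0$ independently with probability $\eta=1/(8gq)$.

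Let $f$ be one of the other curves. Assign each of its points in $\bigcup G_0$ to one curve of $G_0$ containing it. No curve receives more than $q$ points. The number of points assigned to curves of $G$ has mean $\lambda\ge\eta h=8q$ and variance at most $q\lambda$. By Chebyshev's inequality, this number is below $q$ with probability at most $q\lambda/(\lambda-q)^2\le8/49<1/4$.

Let $G'$ be the set of those other curves that have at least $q$ points in $\bigcup G$. By Markov's inequality, $|G'|<(s-\nu)/2$ has probability at most $1/2$, and $|G|>3\eta\nu$ has probability at most $1/3$. Choose $G$ so that neither occurs. Then $\nu/2<|G'|<s$. By minimality, $G'$ contains a loose sequence of length greater than $\nu/4$. Each of its curves contributes at least $3h$ new items, so $G'$ covers more than $3h\nu/4$ items. However, Lemma 13(b) bounds this number by $6tq\eta\nu=3h\nu/4$. □

We now give each item a *label* in $F$. The *type* of an item is the pair formed by its class and its label. Let $\Pi$ be a set of such pairs, and let $f$ be admissible with block $(T,A)$. A class $c$ is a *hit* of $f$ in $\Pi$ in either of two cases:

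(i) $c\in A$, and $(c,f(c))$ is an item whose type belongs to $\Pi$;

(ii) $c\in T$ and $(c,\ell_f(c))\in\Pi$.

**Lemma 15.** *For large $p$ the labels can be chosen so that, whenever $1\le|\Pi|\le k$, fewer than $|\Pi|$ admissible curves have more than $t+4h$ hits in $\Pi$.*

*Proof.* Choose the labels independently and uniformly. Suppose the statement fails for a set $\Pi$ of size $s$. A curve with more than $t+4h$ hits has more than $4h$ hits in $A$, so it is heavy. By Lemma 14 there is a loose sequence of $\nu=\lceil s/2\rceil$ such curves. We bound the probability that such a set and such a sequence exist.

There are $O(p^s)$ choices for $\Pi$, and $O(1)$ choices for the blocks and the sets of hits. Consider a curve of the sequence with $a$ hits in $A$ and $b$ hits in $T$. Its value at $0$ is fixed by its block, and $b$ coordinates of its message have at most $s$ possible values each. The curve is determined by these data, the other $t-b$ coordinates, and its values at two further arguments. This leaves $O(p^{t-b+2h})$ choices.

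At least $a-h$ of its hits in $A$ are at items lying on no preceding curve. Their types all belong to $\Pi$ with probability $O(p^{h-a})$. For fixed $\Pi$, curves and sets of hits, these events are independent, since they concern disjoint sets of items. As $a+b>t+4h$, each curve contributes a factor $O(p^{t+3h-a-b})=O(p^{-h})$ to the union bound. The total is $O(p^{s-\nu h})$, which tends to zero because $h>2$. □

Fix such labels. A set $J$ of items *follows* an admissible curve $f$, with block $(T,A)$, if each item of $J$ either has its class in $A$ and lies on $f$, or has a class $c\in T$ and the label $\ell_f(c)$.

**Definition 16.** The family $\mathcal I$ consists of the sets $J$ of items, with at most one item in each class, such that $|J|\le t+4h$ or $J$ follows an admissible curve.

This family contains all singletons and is closed under taking subsets. Its members have at most $2t$ items.

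**Lemma 17.** *The incidence vectors of $\mathcal I$ form the integer set $Y$ of a system of at most $2^{Cg^5}$ knapsack constraints, where $C$ is an absolute constant. Every $x\ge0$ with $x(V_c)\le1/4$ for all $c$ satisfies this system.*

*Proof.* Let $K$ be a set of $\kappa\le2t+1$ classes. A *transversal* of $K$ consists of one item from each class of $K$. We claim that the transversals $J$ that belong to $\mathcal I$ are exactly those satisfying a system of at most $(h+1)\kappa$ congruences
$$\sum_{j\in J}\varphi(j)\equiv\varphi_0\pmod p, \tag{2}$$
where each $\varphi$ maps items to $\{0,\dots,p-1\}$.

If $\kappa\le t+4h$, no congruence is needed. Otherwise, by Lemma 12, there is at most one block with $K\subseteq T\cup A$. If there is none, we use $0\equiv1$. If there is one, then $|K\cap A|>4h\ge q$. The items of $J$ in $q$ fixed classes of $K\cap A$ determine the only curve that $J$ can follow, and this curve depends linearly on their vectors $z$. Its admissibility with this block, and the conditions on the other items, are then linear equations over $F$ in the $(h+1)\kappa$ coordinates and labels of $J$. At most $(h+1)\kappa$ of them are needed, and each has the form (2). This proves the claim.

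Our system contains the $L$ constraints $y(V_c)\le1$. In addition, take any $K$ and any of its congruences (2). Divide $[0,p)$ into $\kappa$ equal half-open intervals, and choose one interval for each class of $K$. Let $U$ be the set of items $j$ of these classes such that $\varphi(j)$ lies in the interval chosen for the class of $j$. For the transversals contained in $U$, the sum in (2) lies in a fixed half-open interval of length $p$ within $[0,\kappa p)$. This interval contains exactly one integer $H\equiv\varphi_0\pmod p$. With $M=2\kappa p$, we add, for every choice of intervals,
$$\sum_{j\in U}(M+\varphi(j))y_j\le\kappa M+H,\qquad\sum_{j\in U}(M-\varphi(j))y_j\le\kappa M-H. \tag{3}$$

Let $J$ have at most one item in each class. If $|J\cap U|<\kappa$, it satisfies (3), since $(\kappa-1)(M+p)\le\kappa M-\kappa p$. If $|J\cap U|=\kappa$, it satisfies (3) exactly when $J\cap U$ satisfies (2). So $J$ is feasible if and only if all its subsets of size at most $2t+1$ belong to $\mathcal I$, that is, if and only if $J\in\mathcal I$.

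The number of constraints is at most
$$L+\sum_{\kappa=1}^{2t+1}2(h+1)\kappa\binom L\kappa\kappa^\kappa .$$
Its logarithm is at most an absolute constant times $t\log L$, and hence at most an absolute constant times $g^5$. Finally, if $x(V_c)\le1/4$ for all $c$, both left-hand sides of (3) are at most $\kappa(M+p)/4\le\kappa M-\kappa p$. □

From now on $Y$ is this set, and $\alpha(J)=\sum_{j\in J}\alpha_j$.

**Lemma 18.** *If $\alpha y\le1$ is $k$-lifted, there is $J\in\mathcal I$ with $\alpha(J)=1$ and $|J|\le t+4h$.*

*Proof.* Take $S$ as in Lemma 2, and let $\Pi$ be the set of types of its items. Adding the coordinates of items of equal type defines a linear map from $\mathbb R^S$ onto $\mathbb R^\Pi$. The images of the tight sets $J\subseteq S$ span $\mathbb R^\Pi$, so there are at least $|\Pi|$ different images.

Suppose that every such $J$ has more than $t+4h$ items. Then $J$ follows an admissible curve $f$, with block $(T,A)$ say. Each class of $J$ is a hit of $f$ in $\Pi$. Since $\alpha$ is positive on $S$, no item of $S$ can be added to $J$. Hence $J$ contains every item of $S$ that lies on $f$ and has its class in $A$. For the same reason, it contains an item of type $(c,\ell_f(c))$ whenever $c\in T$ and this type belongs to $\Pi$. Thus $f$ determines the image of $J$. We obtain at least $|\Pi|$ admissible curves with more than $t+4h$ hits, contradicting Lemma 15. □

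**Proposition 19.** *Let $\alpha y\le1$ be $k$-lifted, and let $\bar\alpha_c$ be the mean of $\alpha_j$ over $V_c$. Then $\sum_c\bar\alpha_c\le9L/(gt)$.*

*Proof.* Take $J$ from Lemma 18. Let $J'$ consist of its $t$ items with the largest coefficients, or of all its items if $|J|\le t$. Then
$$\alpha(J')\ge\frac{t}{t+4h}\ge1-\frac4g.$$
Choose a set $T$ of $t$ classes containing those of $J'$, and a message that agrees with the labels of $J'$.

Fix $A\in\mathcal A(T)$. Consider the admissible curves with block $(T,A)$ and this message whose $t$ points over $A$ are all items. For each of them, these items together with $J'$ form a member of $\mathcal I$. So their coefficients sum to at most $4/g$. Choose one of these curves uniformly. By Lemma 13(a), for $c\in A$ it passes through each item of $V_c$ with probability at least $1/(2|V_c|)$. Taking expectations gives $\sum_{c\in A}\bar\alpha_c\le8/g$.

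We sum over $A\in\mathcal A(T)$ and use $\bar\alpha_c\le1$ for $c\in T$. Since $gt^2\le L$,
$$\sum_c\bar\alpha_c\le t+\frac{8L}{gt}\le\frac{9L}{gt}.\qquad\square$$

**Theorem 20.** *There is an absolute constant $c_0>0$ such that $\gamma(m,k)\ge c_0(\log m)^{1/5}$ for all $m\ge2$ and all $k\ge1$.*

*Proof.* Let $\theta=gt/(9L)$, and put $x_j=\theta/|V_c|$ for $j\in V_c$. As $\theta\le1/4$, Lemma 17 gives $x\in P$. Proposition 19 then gives $x\in P_k$. The coordinates of $x$ sum to $gt/9$, while those of a point of $Y$ sum to at most $2t$. Hence $\gamma(m,k)\ge g/18$ for every $k$, provided that $g\ge18$ and $m\ge2^{Cg^5}$. For large $m$, take the largest such $g$. The remaining values of $m$ are covered by $\gamma\ge1$, after decreasing $c_0$. □

**Remark 21.** Rounding cuts from aggregated constraints are also used in [1]. By [3, Proposition 4], under our assumptions $x/2$ belongs to the integer hull of every non-negative aggregation of the constraints whenever $x\in P$. So adding all these cuts to $P_k$ reduces the lower bounds of Theorems 7 and 20 by a factor of at most two.

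## 6. Conclusions

For seeds with two variables, replacing superadditive lifting on one constraint by arbitrary lifting on all constraints reduces the worst-case gap from $m+O(1)$ to $m/2+O(1)$. Seeds with $k\ge2$ variables give $m/k+O_k(1)$. However, no seed size that depends only on $m$ guarantees a gap bounded by an absolute constant, and already for two constraints the gap does not tend to one as $k$ grows.

These are worst-case results, and they concern seeds obtained by fixing variables at zero. They do not cover restrictions in which variables are fixed at positive values. We have not optimized the constant $434/433$, and we have not determined the order of $\lim_{k\to\infty}\gamma(m,k)$. Theorems 7 and 20 show that this limit is $o(m)$ and at least $c_0(\log m)^{1/5}$.
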